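# Partitioning a Metric Space into K Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Liao, Chen and Liou call a subset of a finite metric space a cluster when it is cohesive to itself. They proved that their $K$-sets algorithm returns clusters when $K=2$, and they left the following question open:

*Does the $K$-sets algorithm return $K$ clusters when $K\ge 3$?*

We show that it need not. At least two of the returned sets are always clusters, but for every $K$ all the others can fail, even at the unique global maximum of the normalized modularity. This raises a second question:

*How much of the objective must be given up to obtain $K$ clusters?*

We give a polynomial-time algorithm that converts any partition into $K$ sets to a partition into exactly $K$ clusters. It keeps at least the fraction $\max\{1/3,\ 1/2-\sqrt{3/K}\}$ of the normalized modularity, and it increases the sum of the triangular distances by a factor of at most $6K$. Both bounds are asymptotically tight. For no $K\ge3$ can a fraction above $1/2$ be guaranteed, and the factor $6K$ cannot be lowered below $(K-1)/4$.

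## I. Introduction

A partitional clustering algorithm divides a data set into a prescribed number of sets by optimizing an objective. A definition of a cluster, in contrast, is a test that each set has to pass by itself. A theory that contains both should explain whether good partitions can be made of sets that pass the test.

Chang, Liao, Chen and Liou [1] developed such a theory for metric spaces. They derived a *cohesion measure* from the distance and defined a cluster as a set with nonnegative cohesion to itself. Their $K$-sets algorithm is a local search for an objective called the *normalized modularity*. Their theorem on this algorithm [1, Theorem 14] states that it reaches a local optimum, and that any two of the final sets are clusters *in isolation*, that is, after all other points have been deleted. For $K=2$ nothing is deleted, so the output consists of clusters. For $K\ge3$ they reported neither a proof nor a counterexample. They also asked for performance guarantees for the objective.

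The $K$-sets$^+$ algorithm [2] extends this theorem to semi-metrics, with the same pairwise conclusion. The hierarchical algorithm of [1] and the partitional-hierarchical algorithm of [3] obtain clusters by merging. They optimize the unnormalized modularity and do not return a prescribed number of sets. When the cohesion matrix is positive semi-definite, as it is for Euclidean distances [4], every nonempty set is a cluster and the difficulty disappears. For general metrics and $K\geq 3$, we know of no earlier result that gives $K$ clusters together with a guarantee on the normalized modularity.

Similar questions arise in other models. Costa [5] showed that a partition of a graph with maximum modularity density can contain a community of negative value, and he added constraints to exclude this. In hedonic games with a prescribed number of coalitions and size bounds, it is hard to decide whether all players can have nonnegative utility [6]. Aamand et al. [7] construct clusterings that approximately satisfy a different, pointwise condition on average distances. Approximation schemes are known for metric min-sum clustering [8], [9], where the objective is not normalized and the individual sets are unconstrained.

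In Section II we answer the question of [1]. A five-point example shows that the $K$-sets algorithm can return a set that is not a cluster. Theorem 6 shows that the number of clusters that can be guaranteed is exactly two.

In Section III we develop three procedures for repairing a partition. In Section IV we combine them to obtain our main result, Theorem 12. For every $K$ it gives exactly $K$ clusters of the whole data set, retains the pairwise conclusion of [1], and bounds the loss in the objective. Theorem 14 gives the matching examples. In particular, the fraction of the optimal normalized modularity that $K$ clusters can always attain equals $1/2$ for $K=3$ and tends to $1/2$ as $K\to\infty$.

We borrow two techniques. One is the potential argument of Bogomolnaia and Jackson [10] for symmetric hedonic games. The other is the pipage rounding of Ageev and Sviridenko [11]. Table I collects the notation.

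**Table I. List of notations**

| Symbol | Meaning |
|---|---|
| $\Omega$, $n$ | The data set and its size |
| $\bar d(S,T)$ | The average distance between $S$ and $T$ |
| $\gamma(S,T)$ | The cohesion between $S$ and $T$ |
| $g(x)=\gamma(x,x)$, $g(S)=\sum_{x\in S}g(x)$ | The self-cohesion of a point, and its sum over $S$ |
| $\Delta(x,S)$ | The triangular distance from $x$ to $S$ |
| $r(S)$, $R(\mathcal P)$ | The normalized modularity of a set and of a partition |
| $R^+(\mathcal P)$ | The contribution of the clusters of $\mathcal P$ to $R(\mathcal P)$ |
| $w(S)$, $W(\mathcal P)$ | The cost of a set and of a partition |

## II. Clusters and stable partitions

### A. Cohesion measure and triangular distance

Let $\Omega$ be a set of $n$ points, and let $2\le K\le n$. As in [1], the distance $d$ is nonnegative and symmetric, satisfies $d(x,x)=0$, and obeys the triangular inequality. We exclude the trivial case $d\equiv0$. For nonempty sets $S$ and $T$, let $\bar d(S,T)$ be the average of $d$ over $S\times T$, and put

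$$E(S,T)=2\bar d(S,T)-\bar d(S,S)-\bar d(T,T).$$

We write $x$ for $\{x\}$ in the argument of a set function, and $S^c$ for $\Omega\setminus S$.

**Definition 1 (Cluster [1]).** The *cohesion measure* is

$$\gamma(x,y)=\bar d(x,\Omega)+\bar d(y,\Omega)-\bar d(\Omega,\Omega)-d(x,y), \tag{1}$$

and $\gamma(S,T)=\sum_{x\in S}\sum_{y\in T}\gamma(x,y)$. A nonempty set $S$ is a *cluster* if $\gamma(S,S)\ge0$. Two disjoint sets are *clusters in isolation* if they are clusters when $\Omega$ is replaced by their union.

**Definition 2 (Normalized modularity and cost [1]).** The *triangular distance* from a point $x$ to a nonempty set $S$ is

$$\Delta(x,S)=\frac1{|S|^2}\sum_{y\in S}\sum_{z\in S}\big(d(x,y)+d(x,z)-d(y,z)\big). \tag{2}$$

Let

$$r(S)=\frac{\gamma(S,S)}{|S|},\qquad w(S)=\sum_{x\in S}\Delta(x,S)=|S|\,\bar d(S,S),$$

with $r(\emptyset)=w(\emptyset)=0$. The *normalized modularity* of a partition $\mathcal P$ is $R(\mathcal P)=\sum_{S\in\mathcal P}r(S)$. Its *cost* is $W(\mathcal P)=\sum_{S\in\mathcal P}w(S)$.

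We also use $R^+(\mathcal P)=\sum_{S\in\mathcal P}\max\{r(S),0\}$, which is at least $R(\mathcal P)$. The next proposition lists the elementary facts we need. Parts (i)–(iii) come from [1], and Appendix A verifies the others.

**Proposition 3.**

(i) The measure $\gamma$ is symmetric, $\gamma(x,\Omega)=0$, and $\gamma(x,y)\le g(x)$. Moreover, $\gamma(x,y)=(g(x)+g(y))/2-d(x,y)$ and $\gamma(S,S)=\gamma(S^c,S^c)$.

(ii) A nonempty set $S\ne\Omega$ is a cluster if and only if $E(S,S^c)\ge0$. Hence two disjoint nonempty sets $S,T$ are clusters in isolation if and only if $E(S,T)\ge0$.

(iii) $\Delta(x,S)=E(x,S)=g(x)-2\gamma(x,S)/|S|+\gamma(S,S)/|S|^2\ge0$.

(iv) $w(S)+r(S)=g(S)$. Hence $W(\mathcal P)+R(\mathcal P)=g(\Omega)$ for every partition $\mathcal P$.

(v) For disjoint nonempty sets $S$ and $T$,

$$w(S\cup T)=w(S)+w(T)+\frac{|S||T|}{|S|+|T|}E(S,T). \tag{3}$$

In particular, $w$ is monotone under inclusion, and $r(T\cup\{x\})\ge r(T)-\Delta(x,T)$ for $x\notin T$.

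(vi) $g(x)\ge g(\Omega)/n^2>0$ for every $x$.

The $K$-sets algorithm moves one point at a time to the set at the smallest triangular distance. We call a partition *stable* if no point is strictly closer, in this sense, to another set than to its own. The algorithm stops precisely at the stable partitions. The theorem that we improve is the following.

**Theorem 4 ([1, Theorem 14]).**

(i) Every move of the $K$-sets algorithm strictly increases $R$, so the algorithm reaches a stable partition.

(ii) Any two sets of a stable partition are clusters in isolation.

### B. How many of the $K$ sets are clusters?

**Example 5 (Five points).** Take the geodesic distance of the complete bipartite graph with sides $\{a_1,a_2\}$ and $S=\{b_1,b_2,b_3\}$. The partition $\{a_1\},\{a_2\},S$ is stable, because

$$\Delta(a_j,\{a_j\})=0\quad\text{and}\quad\Delta(b_i,S)=4/3<2=\Delta(b_i,\{a_j\}).$$

However, $E(S,S^c)=2-4/3-1<0$, so $S$ is not a cluster. Up to scaling, the cohesion matrix of this space is the one that [1] gives as an example of an indefinite cohesion matrix.

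One might hope that this happens only at poor local optima, or only to a few of the sets. The next theorem, proved in Appendix B, rules out both hopes.

**Theorem 6.**

(i) Every stable partition into $K\ge2$ sets contains at least two clusters.

(ii) For every $K\ge3$ there is a metric on $K^3$ points for which a unique partition into $K$ sets maximizes $R$. This partition is stable and contains exactly two clusters.

Better optimization of $R$ therefore cannot guarantee $K$ clusters. The partition has to be changed, at some loss.

## III. Turning sets into clusters

### A. Pairing

Suppose that we hold some disjoint clusters and wish to place the remaining points. We arrange the clusters in pairs and distribute the remaining points among the pairs. Within each pair, one cluster absorbs all the points that the pair receives, and the other is left untouched. The reason that one of the two can do so is the factor $2$ in the cross term of $\gamma(A\cup B,A\cup B)$.

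The following lemma, proved in Appendix C, makes this precise. It also allows a small set $H$ of points to be set aside as singletons. Throughout, an *operation* is an arithmetic operation or a comparison.

**Lemma 7 (Pairing).** Let $A_1,A_1',\dots,A_\ell,A_\ell',H$ be disjoint subsets of $\Omega$ with $2|H|\le\ell-1$. Suppose that each $A_i$ and each $A_i'$ is empty or a cluster. Then there is a partition $\mathcal P'$ of $\Omega$ into clusters such that

$$R(\mathcal P')\ge g(H)+\sum_{i=1}^{\ell}\min\{r(A_i),r(A_i')\}. \tag{4}$$

It consists of the singletons of $H$ and at most two sets for each $i$, with at most one set when $A_i=A_i'=\emptyset$. For $\ell=O(n)$, it can be found in $O(n^4)$ operations.

Pairing two clusters of equal value preserves half of their total. A cluster of unusually large value has no suitable partner, so we pair one half of it with the other. Appendix D shows that such halves exist once two points may be set aside.

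**Lemma 8 (Halving).** Let $T$ be empty or a cluster. In $O(|T|^3+1)$ operations one can find disjoint subsets $A,A',H$ of $T$ such that $|H|\le2$, each of $A,A'$ is empty or a cluster, and

$$g(H)+\min\{r(A),r(A')\}\ge r(T)/2 .$$

Halving uses additional sets. We therefore halve only about $\sqrt{K/3}$ clusters, those of largest value, and make room by dissolving those of smallest value. Define

$$\rho_K=\begin{cases}1/2,&K\le3,\\[2pt] \max\{1/3,\ 1/2-\sqrt{3/K}\},&K\ge4.\end{cases}$$

The accounting in Appendix E gives the following result.

**Proposition 9.** Let $\mathcal P$ be a partition into $K$ sets, not all of which are clusters. In $O(n^4)$ operations one can find

(i) a partition into at most $K$ clusters with normalized modularity at least $\rho_KR^+(\mathcal P)$;

(ii) a partition into at most $7K$ clusters with normalized modularity at least $R^+(\mathcal P)/2$.

### B. Insertion

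By Proposition 3(iv), maximizing $R$ and minimizing $W$ are the same problem. Their approximation ratios are different, however. When $W$ is much smaller than $R$, losing half of $R$ multiplies $W$ by a large factor.

Algorithm 1 handles this case. It collects the sets that are not clusters into a pool $B$ and inserts the points of the pool into the clusters one by one. It protects only the clusters of large value, since the others can be merged at a small loss.

> **Algorithm 1: The insertion procedure**
>
> **Input:** A partition $\mathcal P$ into $K$ sets whose clusters are $T_1,\dots,T_m$, where $m<K$.
>
> **Output:** A partition into at most $K$ clusters.
>
> **(0)** Let $B=\Omega\setminus\bigcup_jT_j$. Fix the number $b=g(B)$.
>
> **(1)** If $\gamma(B,B)\ge0$, return the sets $T_j$, together with $B$ if it is nonempty.
>
> **(2)** Call $T_j$ *heavy* if $r(T_j)>2b$, and *light* otherwise. Let $V$ be the union of the heavy sets. If $\gamma(V,V)\ge0$, return the heavy sets and $V^c$.
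>
> **(3)** Choose $x\in B$ with $\gamma(x,B)<0$. If some light set $T_j$ has $\gamma(x,T_j)\ge0$, select it. Otherwise select a heavy set $T_j$ with
> $$\gamma(x,T_j)\ge-|T_j|\,g(x)\quad\text{and}\quad\Delta(x,T_j)\le4m\,g(x). \tag{5}$$
>
> **(4)** Move $x$ from $B$ to the selected set, and go to (1).

The main point is that a heavy set satisfying (5) exists whenever it is needed. This is established in Appendix F, along with the rest of the next lemma.

**Lemma 10 (Insertion).** Algorithm 1 is well defined and takes $O(n^3)$ operations. It returns a partition $\mathcal P'$ into at most $K$ clusters with $W(\mathcal P')\le 6K\,W(\mathcal P)$.

### C. Completion

The two procedures above may return fewer than $K$ sets, and they may destroy the pairwise property of Theorem 4(ii). Both defects can be removed without loss, as Appendix G shows.

**Lemma 11 (Completion).** A partition into at most $K$ clusters can be converted, in $O(n^3)$ operations and without decreasing $R$, to a partition into exactly $K$ clusters, any two of which are clusters in isolation.

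Applied to $\{\Omega\}$, this lemma already shows that a partition into $K$ clusters exists. That partition has $K-1$ singletons, however, and comes with no approximation guarantee. Pairing and insertion supply the guarantees.

## IV. A partitional algorithm that returns $K$ clusters

### A. The $K$-clusters algorithm

> **Algorithm 2: The $K$-clusters algorithm**
>
> **Input:** A data set $\Omega$, a distance $d$, and a partition $\mathcal P$ into $K$ sets, such as the output of the $K$-sets algorithm.
>
> **Output:** A partition into $K$ clusters.
>
> **(1)** If every set of $\mathcal P$ is a cluster, let $\mathcal P'=\mathcal P$. Otherwise compute the partitions of Proposition 9(i) and Lemma 10, and let $\mathcal P'$ be the one with the larger normalized modularity.
>
> **(2)** Apply Lemma 11 to $\mathcal P'$ and return the result.

We can now state the main result. It is proved, together with its corollary, in Appendix H.

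**Theorem 12.** For every metric, every $2\le K\le n$, and every partition $\mathcal P$ into $K$ sets, Algorithm 2 takes $O(n^4)$ operations and returns a partition $\mathcal C$ into exactly $K$ sets with the following properties.

(i) Every set of $\mathcal C$ is a cluster of $\Omega$.

(ii) Any two sets of $\mathcal C$ are clusters in isolation.

(iii) $R(\mathcal C)\ge\rho_KR^+(\mathcal P)\ge\rho_KR(\mathcal P)$.

(iv) $W(\mathcal C)\le6K\,W(\mathcal P)$.

(v) If $\mathcal P$ is stable and consists of clusters, then $\mathcal C=\mathcal P$.

By (v), running Algorithm 2 after the $K$-sets algorithm changes nothing when the latter already returns clusters. In particular, it changes nothing for $K=2$. By the duality theorem of [1], Theorem 12 also applies when the input is a cohesion measure instead of a distance.

Let $R_K^*$ be the maximum of $R$, and $W_K^*$ the minimum of $W$, over all partitions into $K$ sets, whether or not these sets are clusters.

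**Corollary 13.**

(i) There is a partition $\mathcal C$ into $K$ clusters with both $R(\mathcal C)\ge\rho_KR_K^*$ and $W(\mathcal C)\le6K\,W_K^*$.

(ii) There is a partition into at most $7K$ clusters with normalized modularity at least $R_K^*/2$.

(iii) A partition into $K$ clusters with cost $O(K)\,W_K^*$ can be computed from the distances in polynomial time.

### B. Tightness of the guarantees

The losses in Theorem 12 are forced by the definition of a cluster, whatever algorithm is used. The examples are constructed in Appendix I.

**Theorem 14.**

(i) For all integers $L\ge K\ge3$ and every $\epsilon>0$, there is a metric space with $R_K^*>0$ in which every partition into at most $L$ clusters has normalized modularity at most $(1/2+\epsilon)R_K^*$.

(ii) For every $K\ge4$ and every $\lambda<(K-1)/4$, there is a metric space with $W_K^*>0$ in which every partition into at most $K$ clusters has cost at least $\lambda W_K^*$.

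Thus $\rho_3=1/2$ is optimal, and so is the limit $\rho_K\to1/2$. The constant $1/2$ in Corollary 13(ii) is optimal for every $K\ge3$, and allowing more clusters does not improve it as long as their number is bounded in terms of $K$. The worst-case increase in cost is $\Theta(K)$.

## V. Conclusions

For $K\ge3$, neither the $K$-sets algorithm nor exact optimization of its objective guarantees more than two clusters. Nevertheless, any partition can be converted to $K$ clusters in polynomial time. In the worst case, the conversion loses asymptotically half of the normalized modularity and multiplies the cost by $\Theta(K)$.

Three questions remain open.

(i) *The exact constant:* For fixed $K\ge4$, we have only located the best fraction in the interval $[\rho_K,1/2]$. We do not know whether it always equals $1/2$.

(ii) *Computing a good input:* Theorem 12(iii) is relative to the input partition. It does not give a polynomial-time approximation of $R_K^*$.

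(iii) *Semi-metrics:* The triangular inequality cannot simply be dropped. In the three-point example of [2], with distances $1,1,6$, one point has $g(x)=-4/9$, so there is no partition into three clusters. It would be useful to know which weaker conditions suffice.

## Appendix A

This appendix verifies Proposition 3. Parts (i)–(iii) are contained in Proposition 4, Theorem 7 and its proof, Lemma 13, and Theorem 18 of [1].

(iv) Summing $\gamma(x,y)=(g(x)+g(y))/2-d(x,y)$ over $S\times S$ gives $\gamma(S,S)=|S|g(S)-|S|^2\bar d(S,S)$. Divide by $|S|$.

(v) Put $s=|S|$ and $t=|T|$. Then

$$w(S\cup T)=\frac{s^2\bar d(S,S)+2st\,\bar d(S,T)+t^2\bar d(T,T)}{s+t}.$$

Subtracting $s\,\bar d(S,S)+t\,\bar d(T,T)$ gives (3). For $S=\{x\}$ we obtain the one-point update also used in [2]:

$$w(T\cup\{x\})-w(T)=\frac{t}{t+1}\Delta(x,T)\in[0,\Delta(x,T)].$$

The two remaining claims follow from this, (iv), and $g(x)\ge0$.

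(vi) By (1), $g(x)=2\bar d(x,\Omega)-\bar d(\Omega,\Omega)=\Delta(x,\Omega)\ge0$, and $g(\Omega)=n\bar d(\Omega,\Omega)>0$. Every term of (2) is nonnegative. Keeping only those with $y=z$ gives

$$g(x)\ge\frac{2\bar d(x,\Omega)}{n}\ge\frac{\bar d(\Omega,\Omega)}{n}=\frac{g(\Omega)}{n^2}.\qquad\blacksquare$$

## Appendix B

Here we prove Theorem 6. For a partition $S_1,\dots,S_K$, put

$$p_k=\frac{|S_k|}{n},\qquad E_{kj}=E(S_k,S_j),\qquad e_k=\sum_jp_jE_{kj},\qquad \bar e=\sum_kp_ke_k.$$

Note that $E_{kk}=0$. With $c=\sum_jp_j\bar d(S_j,S_j)$, we have $e_k=2\bar d(S_k,\Omega)-\bar d(S_k,S_k)-c$ and $\bar e=2\bar d(\Omega,\Omega)-2c$. Therefore (1) gives

$$\frac{\gamma(S_k,S_k)}{|S_k|^2}=e_k-\frac{\bar e}2. \tag{6}$$

(i) For a stable partition, all $E_{kj}$ are nonnegative by Theorem 4(ii) and Proposition 3(ii). Fix $k$. Row $k$ and column $k$ each contribute $p_ke_k$ to $\bar e=\sum_{i,j}p_ip_jE_{ij}$, and their common entry is zero. Thus $\bar e\ge2p_ke_k\ge0$, and

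$$\sum_{j\ne k}p_j\Big(e_j-\frac{\bar e}2\Big)=\Big(\frac{\bar e}2-p_ke_k\Big)+\frac{p_k\bar e}2\ge0.$$

By (6), some $S_j$ with $j\ne k$ is a cluster. Since this holds for every $k$, there are at least two clusters.

(ii) Take $K$ blocks $S_1,\dots,S_K$, each of size $s=K^2$. Distinct points of the same block are at distance $1$. A point of $S_1$ and a point of $S_2$ are at distance $2$. All other pairs of distinct points are at distance $1+1/s$. These values lie in $[1,2]$, so they define a metric.

Every nonempty set $S$ has $w(S)\ge|S|-1$, with equality exactly when $S$ lies in one block. Hence every partition into $K$ sets has $W\ge n-K$, with equality only for the partition into blocks. This partition is the unique maximizer of $R$, and it is stable by Theorem 4(i).

We have $E_{12}=E_{21}=2+2/s$, and $E_{ij}=4/s$ for all other $i\ne j$. For $k\ge3$,

$$e_k=\frac{4(K-1)}{Ks},\qquad \bar e=e_k+\frac{4(s-1)}{K^2s},\qquad e_k-\frac{\bar e}2=-\frac{2(K-1)}{K^4}<0.$$

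So $S_3,\dots,S_K$ are not clusters. By (i), $S_1$ and $S_2$ are. $\blacksquare$

## Appendix C

We prove Lemma 7 in two steps. Let $B$ be the set of points outside $H$ and outside all the sets $A_i,A_i'$. Divide $B$ arbitrarily into possibly empty sets $B_1,\dots,B_\ell$, and put $C_i=A_i\cup A_i'\cup B_i$.

*Step 1: distributing $B$.* As in [10], we use the potential $Q=\sum_i\gamma(C_i,C_i)$. Suppose that some $x\in B_j$ has $\gamma(x,C_j)<0$. Then $\ell\ge2$, since $\ell=1$ forces $H=\emptyset$ and $C_1=\Omega$. By Proposition 3(i),

$$\sum_{i\ne j}\gamma(x,C_i)=-\gamma(x,C_j)-\gamma(x,H)>-|H|\,g(x)\ge-\frac{\ell-1}2\,g(x).$$

Thus some $i\ne j$ has $\gamma(x,C_i)>-g(x)/2$. Move $x$ from $B_j$ to $B_i$. In terms of the sets before the move, $Q$ increases by

$$-2\gamma(x,C_j)+2\gamma(x,C_i)+2g(x)>g(x)\ge\frac{g(\Omega)}{n^2}.$$

The positive entries of the matrix $(\gamma(x,y))$ sum to at most $n\,g(\Omega)$, because $\gamma(x,y)\le g(x)$. All the entries sum to zero, so the negative entries sum to at least $-n\,g(\Omega)$. Hence $|Q|\le n\,g(\Omega)$, and there are at most $2n^3$ moves. If we store the values $\gamma(y,C_i)$, each move can be found and carried out in $O(n+\ell)$ operations.

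When the moves stop, $\gamma(x,C_i)\ge0$ for every $i$ and every $x\in B_i$. Summing over $x\in B_i$ gives

$$\gamma(B_i,B_i)+\gamma(B_i,A_i)+\gamma(B_i,A_i')\ge0. \tag{7}$$

*Step 2: attaching $B_i$.* Name the members of each pair so that $\gamma(B_i,A_i')\ge\gamma(B_i,A_i)$. By (7),

$$\gamma(A_i'\cup B_i,A_i'\cup B_i)=\gamma(A_i',A_i')+2\gamma(B_i,A_i')+\gamma(B_i,B_i)\ge\gamma(A_i',A_i')\ge0.$$

Let $\mathcal P'$ consist of the singletons of $H$ and the nonempty sets among $A_i$ and $A_i'\cup B_i$, for $1\le i\le\ell$. All of these are clusters. The singletons contribute $g(H)$ to $R(\mathcal P')$, each $A_i$ contributes $r(A_i)$, and the other contributions are nonnegative. This proves (4). $\blacksquare$

## Appendix D

Lemma 8 is proved by a variant of pipage rounding [11]. If $r(T)=0$, take all three sets to be empty. Assume now that $r(T)>0$. For $z\in[0,1]^T$, define

$$\phi(z)=\sum_{x,y\in T}\gamma(x,y)z_xz_y-\frac{r(T)}2\sum_{x\in T}z_x,\qquad \psi(z)=\phi(z)-\phi(\mathbf 1-z).$$

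For $Y\subseteq T$ we have $\phi(\mathbf 1_Y)=|Y|\,(r(Y)-r(T)/2)$. The quadratic terms of $\psi$ cancel, so $\psi$ is affine. Let $c_x$ be the coefficient of $z_x$ in $\psi$.

Start at $z=\frac12\mathbf 1$, where $\phi(z)=\psi(z)=0$. We maintain $\phi(z)\ge0$ and $\psi(z)=0$.

Suppose that at least three coordinates of $z$ lie in $(0,1)$. Two of them, say $x$ and $y$, have $c_xc_y\ge0$. Choose $\alpha,\beta\ge0$, not both zero, with $\alpha c_x=\beta c_y$. Along the line $z+\tau(\alpha\mathbf 1_{\{x\}}-\beta\mathbf 1_{\{y\}})$, the function $\psi$ is constant. The coefficient of $\tau^2$ in $\phi$ is

$$\alpha^2g(x)+\beta^2g(y)-2\alpha\beta\gamma(x,y)\ge(\alpha-\beta)^2\min\{g(x),g(y)\}\ge0,$$

where we used $\gamma(x,y)\le\min\{g(x),g(y)\}$. So $\phi$ is convex on the segment in which this line meets $[0,1]^T$. Move to an endpoint at which $\phi$ is no smaller. At least one more coordinate becomes $0$ or $1$.

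After at most $|T|$ steps, each taking $O(|T|^2)$ operations, the set $H$ of fractional coordinates has size at most two, and $\phi(z)=\phi(\mathbf 1-z)\ge0$. Let $A=\{x:z_x=1\}$ and $A'=\{x:z_x=0\}$.

We claim that some nonempty set $Y$ with $A\subseteq Y\subseteq A\cup H$ has $\phi(\mathbf 1_Y)\ge0$.

- If $H=\emptyset$, take $Y=A$. This set is nonempty, because $\psi(z)=0$ whereas $\psi(0)=-\gamma(T,T)/2\ne0$.
- If $H\ne\emptyset$, put each $x$ in $Y$ independently with probability $z_x$. The expectation of $\phi(\mathbf 1_Y)$ is $\phi(z)+\sum_{x\in H}g(x)z_x(1-z_x)>0$. Some outcome therefore has $\phi(\mathbf 1_Y)>0$, and such an outcome is nonempty.

For this set $Y$, Proposition 3(iv) and the monotonicity of $w$ give

$$\frac{r(T)}2\le r(Y)=g(Y)-w(Y)\le g(A)+g(H)-w(A)=r(A)+g(H).$$

The same argument for $\mathbf 1-z$ gives $r(T)/2\le r(A')+g(H)$. If $r(A)$ and $r(A')$ are both nonnegative, we are done. Otherwise $g(H)>r(T)/2$, and we replace both $A$ and $A'$ by the empty set. $\blacksquare$

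## Appendix E

We now derive Proposition 9. Replace each set of $\mathcal P$ that is not a cluster by the empty set. Order the resulting sets $T_1,\dots,T_K$ so that the values $r_j=r(T_j)$ are nonincreasing and $T_K=\emptyset$. Put $r_{K+1}=0$, and write $R^+=R^+(\mathcal P)=\sum_jr_j$.

(i) We construct at most three partitions and keep the best one. The first consists of the nonempty sets among $T_1$ and $T_1^c$. These are clusters by Proposition 3(i), and their normalized modularity is at least $r_1$. If $K\le3$, at most two of the $r_j$ are nonzero, so $r_1\ge R^+/2$ and we are done.

Next, let $t\ge0$ be an integer with $5t+1\le\lfloor K/2\rfloor$, and put $\ell=\lfloor K/2\rfloor-t$. Apply Lemma 8 to each of $T_1,\dots,T_t$. This gives $t$ pairs and a set $H$ of at most $2t$ points. Add the $\ell-t$ pairs

$$(T_{t+2i-1},T_{t+2i}),\qquad 1\le i\le\ell-t.$$

Since $2|H|\le4t\le\ell-1$, Lemma 7 applies. It gives a partition $\mathcal P_t$ into at most $2t+2\ell\le K$ clusters with

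$$2R(\mathcal P_t)\ge\sum_{j=1}^tr_j+2\sum_{i=1}^{\ell-t}r_{t+2i}\ge\sum_{j=1}^tr_j+\sum_{j=t+2}^{2\ell-t+1}r_j.$$

As $2\ell-t+1\ge K-3t$, the right side omits only $r_{t+1}$ and at most the $3t$ smallest of $r_1,\dots,r_K$. Hence

$$2R(\mathcal P_t)\ge R^+-r_{t+1}-\frac{3t}KR^+. \tag{8}$$

With $t=0$, the better of $\mathcal P_0$ and the first partition has normalized modularity at least

$$\max\{r_1,(R^+-r_1)/2\}\ge R^+/3.$$

This settles $4\le K\le108$, where $\rho_K=1/3$.

For $K>108$, take $t=\lfloor\sqrt{K/3}\rfloor$. Then $t\le K/18$, so $5t+1\le\lfloor K/2\rfloor$. Moreover,

$$r_{t+1}\le\frac{R^+}{t+1}\le\sqrt{3/K}\,R^+\quad\text{and}\quad\frac{3t}K\le\sqrt{3/K}.$$

Now (8) gives $R(\mathcal P_t)\ge(1/2-\sqrt{3/K})R^+$.

(ii) Let $m=K-1$, and apply Lemma 8 to each of $T_1,\dots,T_m$. This gives $m$ pairs and a set $H$ with $|H|\le2m$. Add $3m+1$ pairs of empty sets, so that $\ell=4m+1$ and $2|H|\le\ell-1$. Lemma 7 gives at most $2m+2m+(3m+1)\le7K$ clusters, with normalized modularity at least $R^+/2$. $\blacksquare$

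## Appendix F

This appendix proves Lemma 10. Initially $B$ is the union of the sets $S\in\mathcal P$ with $r(S)<0$. Each of them has $g(S)<w(S)$, so

$$b\le W(\mathcal P). \tag{9}$$

The pool only shrinks, and therefore every point $x$ in it has $g(x)\le b$.

*Step (3) can be carried out.* When this step is reached, $\gamma(B,B)<0$ and $\gamma(V,V)<0$. The first inequality provides a point $x\in B$ with $\gamma(x,B)<0$. Suppose that $\gamma(x,T_j)<0$ for every light set. Since $\gamma(x,\Omega)=0$, we have $\gamma(x,V)>0$. Proposition 3(iii) then gives

$$\Delta(x,V)\le g(x). \tag{10}$$

Let $J$ index the heavy sets with $\gamma(x,T_j)\ge-|T_j|g(x)$, and let $v=\sum_{j\in J}|T_j|$. Because $\gamma(x,y)\le g(x)$,

$$0<\gamma(x,V)\le v\,g(x)-(|V|-v)\,g(x).$$

Thus $v>|V|/2$. By the Cauchy–Schwarz inequality,

$$\sum_{j\in J}|T_j|^2\ge\frac{|V|^2}{4m}.$$

In the sum (2) for $\Delta(x,V)$, keep only the pairs $y,z$ that lie in a common set $T_j$ with $j\in J$. The omitted terms are nonnegative, so (10) yields

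$$\sum_{j\in J}|T_j|^2\Delta(x,T_j)\le|V|^2\Delta(x,V)\le|V|^2g(x).$$

Comparing the last two displays, some $j\in J$ has $\Delta(x,T_j)\le4m\,g(x)$. This proves (5).

*All the returned sets are clusters.* We have

$$\gamma(T_j\cup\{x\},T_j\cup\{x\})=\gamma(T_j,T_j)+2\gamma(x,T_j)+g(x).$$

For a selected light set, all three terms are nonnegative. For a selected heavy set, the sum is at least $|T_j|\,(r(T_j)-2g(x))>0$. Hence every $T_j$ remains a cluster.

If $B$ is returned, it is a cluster by the test in step (1). If $V^c$ is returned, it contains the nonempty pool and satisfies $\gamma(V^c,V^c)=\gamma(V,V)\ge0$. In both cases at most $m+1\le K$ sets are returned. There are at most $n+1$ rounds, each taking $O(n^2)$ operations.

*The loss is at most $6mb$.* Consider

$$\Psi=\sum_{j=1}^m\max\{r(T_j)-2b,\ 0\}.$$

Initially $\Psi\ge R^+(\mathcal P)-2mb$. An insertion into a light set does not decrease $\Psi$. An insertion of $x$ into a heavy set decreases $\Psi$ by at most $\Delta(x,T_j)\le4m\,g(x)$, by Proposition 3(v). Each point of the initial pool is inserted at most once, so the total decrease is at most $4mb$.

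The output contains all the sets that are heavy at the end, and its other sets are clusters. Therefore

$$R(\mathcal P')\ge\Psi\ge R(\mathcal P)-6mb.$$

By Proposition 3(iv) and (9), $W(\mathcal P')\le(1+6m)W(\mathcal P)\le6K\,W(\mathcal P)$. $\blacksquare$

## Appendix G

To prove Lemma 11, apply the following two rules until neither applies.

*Merging.* If two sets $S,T$ have $E(S,T)<0$, replace them by their union. By (3) and Proposition 3(iv), $r(S\cup T)>r(S)+r(T)\ge0$. So the union is a cluster and $R$ increases.

*Splitting.* If there are fewer than $K$ sets, some set $S$ has $|S|\ge2$, since $K\le n$. The average of $\gamma(x,S)$ over $x\in S$ is $r(S)$. Choose $x\in S$ with $\gamma(x,S)\le r(S)$, and replace $S$ by $\{x\}$ and $S\setminus\{x\}$. Both are clusters, because $g(x)>0$ and

$$\gamma(S\setminus\{x\},S\setminus\{x\})=\gamma(S,S)-2\gamma(x,S)+g(x)\ge(|S|-2)\,r(S)+g(x)>0.$$

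Since $w$ is monotone and $w(\{x\})=0$, the cost does not increase. Hence $R$ does not decrease.

A singleton is never merged, as $E(x,T)=\Delta(x,T)\ge0$. Every merge therefore reduces the number of sets with at least two points, and no split increases that number. So there are at most $K$ merges and at most $2K$ splits, each taking $O(n^2)$ operations. At the end there are exactly $K$ clusters, and any two of them satisfy $E(S,T)\ge0$. Proposition 3(ii) completes the proof. $\blacksquare$

## Appendix H

**Proof of Theorem 12.** Parts (i) and (ii) follow from Lemma 11. If $\mathcal P$ consists of clusters, then $R(\mathcal C)\ge R(\mathcal P)=R^+(\mathcal P)\ge0$ and $W(\mathcal C)\le W(\mathcal P)$, which gives (iii) and (iv).

Otherwise, one of the two candidates in step (1) satisfies (iii) by Proposition 9, and the other satisfies (iv) by Lemma 10. Since $R+W$ is constant, the candidate with the larger $R$ has the smaller $W$, so it satisfies both bounds. Step (2) preserves them.

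If $\mathcal P$ is stable and consists of clusters, neither rule of Appendix G applies, by Theorem 4(ii). This proves (v). The operation count follows from Proposition 9 and Lemmas 10 and 11. $\blacksquare$

**Proof of Corollary 13.** For (i), apply Theorem 12 to an optimal partition. For (ii), use an optimal partition itself if it consists of clusters, and apply Proposition 9(ii) to it otherwise.

For (iii), let $M^*$ be the minimum of $\sum_x\min_{c\in F}d(x,c)$ over all $F\subseteq\Omega$ with $|F|=K$. For any nonempty set $S$, the average of $\sum_{x\in S}d(x,c)$ over $c\in S$ equals $w(S)$. Choosing the best $c$ in each set of an optimal partition shows that $M^*\le W_K^*$.

For every fixed $\epsilon>0$, the algorithm of [12] finds in polynomial time a set $F$ of $K$ centers with value at most $(3+\epsilon)M^*$. Assign each center to itself and every other point to a nearest center. This gives a partition $\mathcal P$ into $K$ sets. The triangular inequality gives $w(S)\le2\sum_{x\in S}d(x,c)$ for every point $c$, so $W(\mathcal P)\le2(3+\epsilon)W_K^*$. Now apply Theorem 12(iv). $\blacksquare$

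## Appendix I

Finally, we construct the examples for Theorem 14.

(i) Let $m=K-1\ge2$, and let $N\ge m$ be a large integer. The constants in $O(\cdot)$ below depend only on $K$ and $L$. Take $n=N^7$ points, divided into blocks $T_1,\dots,T_m$ of size $N^4$ and a remainder $T_0$. For $x\ne y$, let

$$d(x,y)=\begin{cases}1-N^{-2},&x,y\in T_j\text{ for some }j\ge1,\\ 3/2,&x\in T_i,\ y\in T_j\text{ with }i,j\ge1,\ i\ne j,\\ 1,&\text{otherwise.}\end{cases}$$

These values lie in $[3/4,3/2]$, so $d$ is a metric.

For a nonempty set $S$, put

$$q=\frac{|S|}n,\qquad z_j=\frac{|S\cap T_j|}{N^4}\quad(1\le j\le m),\qquad \sigma=\sum_{j=1}^mz_j.$$

The vector $u=\mathbf 1_S-q\mathbf 1$ has sum zero. Proposition 3(i) therefore gives $\gamma(S,S)=-\sum_{x,y}u_xu_y\,d(x,y)$. The sum of $u$ over $T_j$ is $N^4(z_j-q)$, so

$$\gamma(S,S)=\xi+N^6\sum_j(z_j-q)^2-N^8\sum_{i<j}(z_i-q)(z_j-q).$$

Here $\xi=\sum_{x\in T_0}u_x^2+(1-N^{-2})\sum_{x\notin T_0}u_x^2$ accounts for $d(x,x)=0$, and $0\le\xi\le|S|$. Dividing by $|S|=qN^7$ and expanding the last sum gives

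$$r(S)=\frac{\xi}{|S|}+\frac1{Nq}\sum_j(z_j-q)^2-\frac Nq\sum_{i<j}z_iz_j+N(m-1)\Big(\sigma-\frac{mq}2\Big). \tag{11}$$

For $S=T_j$ with $j\ge1$, we have $q=N^{-3}$ and $\sigma=1$, and (11) gives $r(T_j)\ge N^2(1-N^{-3})^2$. For $S=T_0$, it gives $r(T_0)\ge-Nm^2$. Hence

$$R_K^*\ge mN^2-O(N). \tag{12}$$

For an arbitrary nonempty $S$, use $(z_j-q)^2\le z_j^2+q^2$ and $mq\le N$ in (11) to obtain

$$r(S)\le2+\frac1{Nq}\sum_jz_j^2+N(m-1)\Big(\sigma-\frac{mq}2\Big). \tag{13}$$

Consider a partition into at most $L$ clusters. Call one of its sets *large* if $q\ge1/N$, and *small* otherwise.

For a large set, the second term of (13) is at most $m$. It follows that $r(S)=O(N)$. Since $r(S)\ge0$, it also follows that $\sigma\ge mq/2-O(1/N)$. The values $q$ of the large sets add up to at least $1-L/N$, so their values $\sigma$ add up to at least $m/2-O(1/N)$. Over the whole partition, the values $\sigma$ add up to $m$. Hence those of the small sets add up to at most $m/2+O(1/N)$.

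For a small set, we use $z_j\le N^3q$. The second term of (13) is then at most $N^2\sigma$, and so $r(S)\le N^2\sigma+O(N)$. Adding the contributions of all the sets, the normalized modularity is at most $mN^2/2+O(N)$. Together with (12), this proves (i) for large $N$.

(ii) We may assume that $1/2\le\lambda<(K-1)/4$. Take two points $x,y$ at distance $1$ and a set $U$ of $K-1$ further points. Each point of $U$ is at distance $\lambda$ from $x$ and from $y$, and at distance $2\lambda$ from the other points of $U$. This is a metric on $K+1$ points.

A partition into $K$ sets consists of one pair and $K-1$ singletons, and its cost is the distance within the pair. Thus $0<W_K^*\le1$. On the other hand,

$$E(\{x,y\},U)=2\lambda-\frac12-2\lambda\Big(1-\frac1{K-1}\Big)=\frac{2\lambda}{K-1}-\frac12<0,$$

so $\{x,y\}$ is not a cluster.

Any partition into at most $K$ clusters has a set $S$ with at least two points, and $S\ne\{x,y\}$. Such a set contains two points at distance at least $\lambda$. By the monotonicity of $w$, we have $w(S)\ge\lambda\ge\lambda W_K^*$. $\blacksquare$
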